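# Undirected Graphs and Directed Acyclic Graphs: How Many of One Kind Are Needed to Represent the Other?

Claude

*Autonomous unpublished manuscript*

## Abstract

The independence statements of an undirected graph (UG) can be represented as the union of those of several directed acyclic graphs (DAG's), and conversely. Ur and Paz showed that, on $n$ vertices, about $2^{n/4}\approx1.19^n$ graphs may be needed in either direction. We raise both lower bounds and give upper bounds. In the worst case a DAG needs between $\Omega(2^{3n/5})$ and $2^{2n/3}$ UG's, and a UG needs between $\Omega(1.4532^n)$ and $O(1.6181^n)$ DAG's. For each individual DAG the number of UG's needed is characterized exactly. Our construction also improves the lower bound of Gaspers and Mackenzie on the maximum number of minimal separators of a graph.

## 1 Introduction

A graph whose vertices are random variables encodes a list of statements of the form "$X$ is independent of $Y$ given $Z$". A UG does so through separation and a DAG through $d$-separation; see Pearl [7]. A list which no single graph of a given kind encodes may still be the union of the lists of several such graphs.

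Ur and Paz [11] proved that translating between UG's and DAG's in this way can require exponentially many graphs, in both directions. The purpose of this paper is to narrow down the two exponents. We give harder examples, and we give bounds which hold for every UG and every DAG. The results are stated at the start of section 3, and their relation to earlier work is discussed in section 4.

## 2 Preliminaries and Basic Definitions

Throughout, $V$ is a set of $n$ vertices and $\log$ is to base 2. A *triplet* $(X,Z,Y)$ consists of disjoint subsets of $V$ with $X$ and $Y$ nonempty. Braces around singletons are omitted. A graph can represent a triplet only if it contains all the vertices of the triplet.

### 2.1 Representation by UG's

A UG $G$ *represents* $(X,Z,Y)$ if $G-Z$ has no path from $X$ to $Y$.

A set $S$ is a *minimal $(a,b)$-separator* if it is inclusion-minimal such that $G$ represents $(a,S,b)$. Equivalently, $a$ and $b$ lie in different components of $G-S$, and every vertex of $S$ has a neighbor in each of these two components. A *minimal separator* is a minimal $(a,b)$-separator for some $a,b$.

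### 2.2 Representation by DAG's

Let $Pa(v)$ be the set of parents of $v$ in a DAG $D$. A set $A$ is *ancestral* if $Pa(v)\subseteq A$ for all $v\in A$. The *moral graph* $M(A)$ is the UG on $A$ in which two vertices are adjacent when both lie in $\{v\}\cup Pa(v)$ for some $v\in A$.

We use $d$-separation in the form given by Lauritzen et al. [6]: $D$ *represents* $(X,Z,Y)$ if and only if $M(A)$ does, where $A$ is the smallest ancestral set containing $X\cup Z\cup Y$. The following facts are immediate from this criterion.

1. For any ancestral set $A$, every triplet represented in $M(A)$ is represented in $D$.
2. If $u\to v$ is an arc, then no triplet $(v,Z,u)$ is represented.
3. If $u$ precedes $v$ in a topological order and $u\notin Pa(v)$, then $(v,Pa(v),u)$ is represented.
4. A represented triplet remains represented when arcs are deleted.

### 2.3 Representation by Sets of Graphs

Fix a UG or a DAG on $V$. A graph on a subset of $V$ is *sound* for the fixed graph if every triplet it represents is represented in the fixed graph. As in [11], a set of graphs *represents* the fixed graph if its members are sound and every triplet of the fixed graph is represented in at least one of them.

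Let $N_{\rm DAG}(G)$ be the least size of a set of DAG's representing the UG $G$. Let $N_{\rm UG}(D)$ be the least size of a set of UG's representing the DAG $D$. Their maxima over all graphs with $n$ vertices are denoted by $N_{\rm DAG}(n)$ and $N_{\rm UG}(n)$.

### 2.4 Entropy

We write $H$ for Shannon entropy [2] and $h(s)=-s\log s-(1-s)\log(1-s)$. For $c>0$, real $\gamma$ and $0\le s\le1$, concavity of the logarithm gives

$$c\,h(s)+\gamma s\le c\log\left(1+2^{\gamma/c}\right).\tag{1}$$

## 3 Comparison of the Two Representations

The examples of Ur and Paz are a UG on $4k$ vertices and a DAG on $4k+1$ vertices, each requiring at least $2^k$ graphs of the other kind. Put

$$\varphi=\frac{1+\sqrt5}{2},\qquad \beta=5\cdot10^5\cdot2^{35}.$$

**Theorem:** For every $n\ge2$,

$$\frac1n\,\beta^{\lfloor (n-2)/100\rfloor}\;\le\;N_{\rm DAG}(n)\;\le\;2n\varphi^n,$$

$$8^{\lfloor (n-2)/5\rfloor}\;\le\;N_{\rm UG}(n)\;\le\;2^{2n/3}.$$

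Since $\beta>1.71\cdot10^{16}>1.4532^{100}$, we obtain the following for all sufficiently large $n$.

| | Lower bound in [11] | Lower bound here | Upper bound here |
|---|---|---|---|
| $N_{\rm DAG}(n)$ | $1.1892^n$ | $1.4532^n$ | $1.6181^n$ |
| $N_{\rm UG}(n)$ | $1.1892^n$ | $1.5157^n$ | $1.5875^n$ |

The lower bounds are proved in sections 3.1 and 3.2, and the upper bounds in sections 3.3 and 3.4.

### 3.1 The UG's $Q(k)$

We use the projective space $PG(3,2)$. Its 15 *points* are the nonzero vectors of $\mathbb F_2^4$. Its 35 *lines* are the triples of points with sum zero. Two distinct lines share at most one point.

Given a permutation $\sigma$ of the lines, define the UG $Q_\sigma$ as follows. Its vertices are $a,b$, two vertices $a_p,b_p$ for each point $p$, and two vertices $u_\ell,w_\ell$ for each line $\ell$. Its edges are

$$aa_p,\ bb_p\quad(\text{all }p),\qquad a_pu_\ell,\ b_pw_\ell\quad(p\in\ell),\qquad u_\ell w_{\sigma(\ell)}\quad(\text{all }\ell).$$

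Edges of the last kind are called *middle edges*. The permutation $\sigma$ will be fixed in lemma 2. The graph $Q(k)$ consists of $k$ copies of $Q_\sigma$ which share $a$ and $b$ and are otherwise disjoint. It has $100k+2$ vertices.

**Definition:** A set $E$ of lines is *closed* if every line contained in $\bigcup E$ belongs to $E$.

**Lemma 1:** There are at least $c_e$ closed sets of $e$ lines, where

$$(c_0,\dots,c_7)=(1,\ 35,\ 595,\ 2940,\ 2730,\ 2520,\ 2800,\ 1680).$$

**Proof:** A line inside the union of two lines shares two points with one of them. Hence every set of at most two lines is closed, which gives $c_0,c_1,c_2$.

We next count closed sets in which every two lines meet. The seven lines through a point $p$ correspond to the points of the Fano plane of $\mathbb F_2^4/\langle p\rangle$. Choose some of them, with no three collinear in that plane. The chosen set is closed, since a further line in its union would project onto a collinear triple. The Fano plane has 28 such triples and 7 such quadruples. We get $15\cdot28=420$ closed sets of size 3 and $15\cdot7=105$ of size 4.

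Also, in each of the 15 planes, the four lines which miss a given point of the plane form a closed set. These four lines meet pairwise but have no common point. This gives another 105 sets of size 4.

We turn to closed sets which contain two disjoint lines. Each line meets 18 others, so there are $35\cdot16/2=280$ disjoint pairs. Fix such a pair $L=\{l_1,l_2,l_3\}$, $L'=\{m_1,m_2,m_3\}$. The other nine points $l_i+m_j$ form a $3\times3$ grid. Call two grid points *aligned* if they share a row or a column. The 33 other lines are:

- nine *transversals* $\{l_i,m_j,l_i+m_j\}$, one for each grid point;
- eighteen *secants*, each consisting of an aligned pair and a point of $L\cup L'$;
- six *diagonals*, each consisting of three grid points no two of which are aligned.

Two transversals are disjoint exactly when their grid points are not aligned. A secant misses exactly one of $L,L'$. It misses the transversal of a third grid point exactly when that point is aligned with just one of the secant's two grid points. A diagonal misses both $L$ and $L'$.

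For a set $\Gamma$ of grid points, let $E$ be the set of all lines inside $L\cup L'\cup\Gamma$. Then $\bigcup E=L\cup L'\cup\Gamma$, and $E$ is closed. Let $s$ be the number of disjoint pairs of lines in $E$. The description above gives the following table, where $N$ is the number of choices of $\Gamma$.

| $\Gamma$ | $N$ | size of $E$ | $s$ | $280N/s$ |
|---|---|---|---|---|
| one point | 9 | 3 | 1 | 2520 |
| two points, not aligned | 18 | 4 | 2 | 2520 |
| two aligned points | 18 | 5 | 2 | 2520 |
| three points, no aligned pair | 6 | 6 | 6 | 280 |
| three points, exactly one aligned pair | 36 | 6 | 4 | 2520 |
| three points, exactly two aligned pairs | 36 | 7 | 6 | 1680 |

The set $E$ and the pair $\{L,L'\}\subseteq E$ determine $\Gamma$, so each $E$ is obtained at most $s$ times. Each row therefore yields at least $280N/s$ closed sets. Different rows yield different sets, because they differ in $|E|$ or in $s$. Adding the sets counted earlier proves the lemma. □

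**Lemma 2:** For some $\sigma$, the graph $Q_\sigma$ has at least $\beta$ minimal $(a,b)$-separators.

**Proof:** Let $E,F$ be closed sets with $\sigma(E)\cap F=\emptyset$. Call the middle edge $u_\ell w_{\sigma(\ell)}$ *free* if $\ell\notin E$ and $\sigma(\ell)\notin F$. There are $35-|E|-|F|$ free edges. Let $S$ consist of

- the vertices $a_p$ with $p\in\bigcup E$,
- the vertices $b_p$ with $p\in\bigcup F$,
- one end of each free edge, chosen arbitrarily.

The remaining vertices are partitioned into

$$X=\{a\}\cup\{a_p\notin S\}\cup\{u_\ell\notin S:\ell\notin E\}\cup\{w_\ell:\ell\in F\},$$

$$Y=\{b\}\cup\{b_p\notin S\}\cup\{w_\ell\notin S:\ell\notin F\}\cup\{u_\ell:\ell\in E\}.$$

For $\ell\in E$, the only neighbor of $u_\ell$ outside $S$ is $w_{\sigma(\ell)}\in Y$. For $\ell\in F$, the only neighbor of $w_\ell$ outside $S$ is $u_{\sigma^{-1}(\ell)}\in X$. Every free edge has an end in $S$. Thus no edge joins $X$ to $Y$.

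Since $E$ is closed, every line $\ell\notin E$ has a point $p\notin\bigcup E$, so $u_\ell$ has a neighbor $a_p\in X$. It follows that $X$ is connected. By symmetry, so is $Y$.

A vertex $a_p\in S$ is adjacent to $a\in X$ and to some $u_\ell\in Y$ with $p\in\ell\in E$. A vertex $u_\ell\in S$ is adjacent to some $a_p\in X$ and to $w_{\sigma(\ell)}\in Y$. The other vertices of $S$ are symmetric. Hence $S$ is a minimal $(a,b)$-separator.

A closed set is determined by its union, so all these separators are distinct.

Now choose $\sigma$ uniformly at random. If $|E|=e$ and $|F|=f$, then $\sigma(E)\cap F=\emptyset$ with probability $\binom{35-f}{e}/\binom{35}{e}$. Put

$$\alpha_e=c_e2^{-e},\qquad r_e=\sum_{f=0}^{7}\alpha_f\binom{35-f}{e}\Big/\binom{35}{e}.$$

By lemma 1, the expected number of minimal $(a,b)$-separators is at least $2^{35}\sum_{e=0}^7\alpha_er_e$. The values are:

| $e$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
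|---|---|---|---|---|---|---|---|---|
| $\alpha_e$ | 1 | 17.5 | 148.75 | 367.5 | 170.625 | 78.75 | 43.75 | 13.125 |
| $\lfloor r_e\rfloor$ | 841 | 759 | 684 | 616 | 553 | 496 | 444 | 396 |

Thus $\sum_e\alpha_er_e\ge500286.625>5\cdot10^5$. Some $\sigma$ attains at least the expectation. □

We now show that one sound DAG can account for only a few minimal separators. Let $G$ be any UG on $V$ and let $\pi$ be a linear order of $V$. Define the DAG $G_\pi$ by putting $u\to v$ when $u$ precedes $v$ and $G$ has a path from $u$ to $v$ all of whose inner vertices come after $v$. Let $T_\pi$ be the underlying UG of $G_\pi$. It contains $G$. This is the elimination graph of [9], and lemma 3 records its standard properties.

**Lemma 3:** No inner vertex of a chordless path in $T_\pi$ comes after both of its neighbors on the path. The graphs $G_\pi$ and $T_\pi$ represent the same triplets. In particular, $G_\pi$ is sound for $G$.

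**Proof:** Let $u,u'$ be parents of $v$. Joining the two defining paths at $v$ gives a walk from $u$ to $u'$ whose inner vertices come after both. So $u$ and $u'$ are adjacent in $T_\pi$. This proves the first claim.

It also shows that the moral graphs of $G_\pi$ are induced subgraphs of $T_\pi$. Hence every triplet of $T_\pi$ is a triplet of $G_\pi$.

Conversely, suppose that $T_\pi-Z$ has a path from $X$ to $Y$, and take a shortest one. By the first claim, all its arcs point away from its earliest vertex. So the path lies in every ancestral set containing $X\cup Y$, and $G_\pi$ does not represent $(X,Z,Y)$. □

**Lemma 4:** If a DAG $D$ is sound for $G$, then some $G_\pi$ represents every triplet of $D$.

**Proof:** Let $U$ be the vertex set of $D$. Let $\pi$ list $U$ in a topological order of $D$, followed by $V\setminus U$. Then $U$ is ancestral in $G_\pi$.

Suppose that $u\to v$ is an arc of $G_\pi$ inside $U$ but is not an arc of $D$. By fact 3 and soundness, $G$ represents $(v,Pa(v),u)$, with parents taken in $D$. But the path defining $u\to v$ avoids $Pa(v)$, since its inner vertices come after $v$. This is a contradiction.

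So the restriction of $G_\pi$ to $U$ is a subgraph of $D$, and fact 4 applies. □

**Lemma 5:** If $G$ has $m$ minimal separators, then $N_{\rm DAG}(G)\ge m/n$.

**Proof:** Let $S$ be a minimal $(a,b)$-separator of $G$, and suppose that $G_\pi$ represents $(a,S,b)$. We show that $S$ is the parent set of a vertex of $G_\pi$. A DAG has at most $n$ parent sets, so the claim then follows from lemma 4.

By lemma 3, $a$ and $b$ lie in different components $K,K'$ of $T_\pi-S$. Since $T_\pi$ contains $G$, every vertex of $S$ has a neighbor in both. Let $v$ and $v'$ be the earliest vertices of $K$ and $K'$. By symmetry, assume that $v'$ precedes $v$. The parents of $v$ are not in $K$, so $Pa(v)\subseteq S$.

Given $s\in S$, take a shortest path from $v$ to $v'$ in $T_\pi$ within $K\cup\{s\}\cup K'$. It is chordless. If its second vertex came after $v$, then by lemma 3 the whole path would be increasing, although $v'$ precedes $v$. So the second vertex is a parent of $v$. It lies in $S$ and hence equals $s$. Thus $Pa(v)=S$. □

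**Corollary 6:** $N_{\rm DAG}(n)\ge\beta^k/n$, where $k=\lfloor(n-2)/100\rfloor$.

**Proof:** Every path from $a$ to $b$ in $Q(k)$ stays in one copy of $Q_\sigma$. Choosing a minimal $(a,b)$-separator in each copy therefore gives one of $Q(k)$, and there are at least $\beta^k$ choices. Add isolated vertices to reach $n$ vertices and apply lemma 5. □

### 3.2 The DAG's $R(k)$

The DAG $R(k)$ has the $5k+2$ vertices

$$x,\ y,\qquad v_i,\ a_i,\ a_i',\ b_i,\ b_i'\quad(1\le i\le k),$$

and, for each $i$, the arcs

$$x\to a_i\leftarrow v_i\to b_i\leftarrow y,\qquad a_i\to a_i'\leftarrow y,\qquad b_i\to b_i'\leftarrow x.$$

**Definition:** An ancestral set $A$ of a DAG is *essential* if there is a triplet $(X,Z,Y)$ with $X\cup Z\cup Y=A$ such that

- (i) for no $v\in A$ does $\{v\}\cup Pa(v)$ meet both $X$ and $Y$;
- (ii) every $v\notin A$ with $Pa(v)\subseteq A$ has a parent in $X$ and a parent in $Y$.

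Such a triplet is a *witness* for $A$. Condition (i) says that $M(A)$ has no edge between $X$ and $Y$. Hence every witness is represented in the DAG.

**Lemma 7:** $R(k)$ has at least $8^k$ essential sets.

**Proof:** For each $i$, choose one of the eight pairs $(j_i,l_i)\in\{0,1,2\}^2$ other than $(0,0)$. Let $A$ contain $x,y$, every $v_i$, the first $j_i$ of the vertices $a_i,a_i'$, and the first $l_i$ of the vertices $b_i,b_i'$. This gives $8^k$ different ancestral sets. Put

$$X=\{x\}\cup\{v_i:l_i=0\}\cup\{a_i:j_i=1\},$$

$$Y=\{y\}\cup\{v_i:j_i=0\}\cup\{b_i:l_i=1\},$$

and let $Z$ be the rest of $A$. The sets $X$ and $Y$ are disjoint because $(0,0)$ was excluded.

Vertices without parents lie in $A$ and satisfy (i). For $a_i$ and $a_i'$ there are three cases.

- If $j_i=0$, then $a_i\notin A$ has the parents $x\in X$ and $v_i\in Y$. No condition applies to $a_i'$.
- If $j_i=1$, then $\{a_i,x,v_i\}$ misses $Y$, and $a_i'\notin A$ has the parents $a_i\in X$ and $y\in Y$.
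- If $j_i=2$, then $\{a_i,x,v_i\}$ misses $Y$, and $\{a_i',a_i,y\}$ misses $X$.

The vertices $b_i,b_i'$ are symmetric. So $(X,Z,Y)$ is a witness for $A$. □

**Lemma 8:** Let $D$ be any DAG. A UG which is sound for $D$ cannot represent witnesses for two different essential sets.

**Proof:** Suppose that a sound UG $G$ represents a witness $(X,Z,Y)$ for $A$ and a witness for $A'\ne A$. By symmetry, assume $A'\not\subseteq A$.

Let $v$ be the first vertex of $A'\setminus A$ in a topological order. Then $Pa(v)\subseteq A$, so by (ii) $v$ has parents $u\in X$ and $u'\in Y$. The vertex $v$ belongs to $G$ because it lies in $A'$, and it is not in $Z$.

Since $u$ and $u'$ are in different components of $G-Z$, the graph $G$ represents $(v,Z,u)$ or $(v,Z,u')$. By fact 2, $D$ represents neither. This contradicts soundness. □

**Corollary 9:** $N_{\rm UG}(n)\ge8^k$, where $k=\lfloor(n-2)/5\rfloor$.

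**Proof:** Add isolated vertices to $R(k)$ to reach $n$ vertices, and place them in $Z$ in every witness. Apply lemmas 7 and 8. □

### 3.3 Representing an Arbitrary UG

Let $G$ be a UG on $V$. Call a triplet *full* if its three sets cover $V$.

**Lemma 10:** If $G$ represents a full triplet $(X,Z,Y)$ and $\pi$ is a uniformly random order, then $G_\pi$ represents it with probability at least $\varphi^{-n}$.

**Proof:** By symmetry assume $|X|\le|Y|$, so that $2|X|+|Z|\le n$.

Suppose that all of $Z$ precedes all of $X$. Every path of $G$ from $X$ to $Y$ has an inner vertex in $Z$, and this vertex precedes the end in $X$. So $T_\pi$ has no edge between $X$ and $Y$, and $G_\pi$ represents the triplet by lemma 3.

Since $\varphi^{-2}+\varphi^{-1}=1$, the binomial theorem shows that this event has probability

$$\binom{|X|+|Z|}{|X|}^{-1}\ge\varphi^{-2|X|-|Z|}\ge\varphi^{-n}.\qquad\square$$

**Corollary 11:** $N_{\rm DAG}(G)\le2n\varphi^n$.

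**Proof:** Choose $m=\lceil n\varphi^n\ln3\rceil\le2n\varphi^n$ independent random orders. There are at most $3^n$ full triplets, and $3^n(1-\varphi^{-n})^m<1$. So for some choice of the orders, every full triplet of $G$ is represented in one of the sound DAG's $G_\pi$.

Any triplet $(X_0,Z,Y_0)$ of $G$ extends to a full triplet $(X,Z,Y)$ of $G$: take for $X$ the vertices reachable from $X_0$ in $G-Z$. A graph which represents the extension also represents the original triplet. □

### 3.4 Representing an Arbitrary DAG

Let $D$ be a DAG on $V$.

**Lemma 12:** $N_{\rm UG}(D)$ equals the number of essential sets of $D$. The moral graphs of these sets form a smallest set of UG's representing $D$.

**Proof:** Lemma 8 gives the lower bound, and moral graphs are sound by fact 1.

Let $t=(X_0,Z,Y_0)$ be represented in $D$. Choose a maximal ancestral set $A$ such that $M(A)$ represents $t$. Let $X$ be the set of vertices reachable from $X_0$ in $M(A)-Z$, and put $Y=A\setminus(X\cup Z)$. Then $Y\supseteq Y_0$, and (i) holds.

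Suppose that $v$ violates (ii). If $v$ has no parent in $Y$, add it to $X$. Otherwise it has no parent in $X$, and we add it to $Y$. Condition (i) then holds for the ancestral set $A\cup\{v\}$. So its moral graph represents $t$, contrary to maximality. Hence $A$ is essential. □

It remains to count the essential sets, and we may assume that there is at least one. Fix a witness for each, and choose an essential set $A$ uniformly at random. Let $I_v$ be the indicator of $v\in A$, and put $p_v=\Pr(v\in A)$. Let $C_v$ record whether $v$ lies in $X$, in $Z$, in $Y$, or outside $A$.

Fix a topological order and put

$$\delta_v=H(I_v\mid I_u:\ u\text{ precedes }v),\qquad\tau=\log3.$$

By the chain rule and lemma 12,

$$\log N_{\rm UG}(D)=H(A)=\sum_v\delta_v.\tag{2}$$

If $u$ is a parent of $v$, then $v\in A$ implies $u\in A$. So $p_v\le p_u$, and when $p_u>0$,

$$\delta_v\le H(I_v\mid I_u)=p_u\,h(p_v/p_u).\tag{3}$$

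The next lemma bounds the $\delta_v$ in a second way, by the information which the parents can carry.

**Lemma 13:** For every $P\subseteq V$,

$$\sum_{v:\,Pa(v)\subseteq P}\delta_v\;\le\;\tau\sum_{u\in P}p_u.$$

**Proof:** By (i) and (ii), $v\in A$ if and only if $Pa(v)$ lies in $A$ and does not meet both $X$ and $Y$. So $I_v$ is a function of the variables $C_u$ with $u\in Pa(v)$.

Go through the vertices in order. At $v$, reveal $I_v$, and then reveal $C_v$ if $v\in P$. The revealed variables determine $A$ and are determined by it, so their joint entropy is $\sum_v\delta_v$.

Given what was revealed before it, $I_v$ has entropy 0 if $Pa(v)\subseteq P$, and entropy at most $\delta_v$ otherwise. Likewise, $C_u$ has entropy at most $H(C_u\mid I_u)\le\tau p_u$. The chain rule gives

$$\sum_v\delta_v\le\sum_{v:\,Pa(v)\not\subseteq P}\delta_v+\tau\sum_{u\in P}p_u.\qquad\square$$

To combine the two bounds we use the continuous function

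$$\omega(p)=\begin{cases}p,&0\le p\le2/3,\\ 2/3,&2/3\le p\le29/30,\\ 13/5-2p,&29/30\le p\le1.\end{cases}$$

For $p>0$ it satisfies $0<\omega(p)\le\min\{p,2/3\}$.

**Lemma 14:** If $0<q\le p\le1$, then

$$\omega(p)\,h(q/p)+\tau\,(q-\omega(q))\le2/3.$$

**Proof:** *Case 1: $q\le2/3$.* The second term is zero and the first is at most $2/3$.

*Case 2: $2/3\le q\le29/30$.* Apply (1) with $c=\omega(p)$, $s=q/p$ and $\gamma=\tau p$. The left side of the claim is at most $g(p)-2\tau/3$, where

$$g(p)=\omega(p)\log\left(1+3^{p/\omega(p)}\right).$$

So it suffices to show $g(p)\le\frac23\log6$. For $2/3\le p\le29/30$ this follows from $3^{29/20}<5$.

The function $(c,p)\mapsto c\log(1+3^{p/c})$ is convex for $c>0$, being the perspective of a convex function. Since $\omega$ is affine on $[29/30,1]$, the function $g$ is convex there. It therefore remains only to check $p=1$:

$$g(1)=\tfrac35\log(1+3^{5/3})<\tfrac35\log7.25<1.72<\tfrac23\log6.$$

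*Case 3: $q\ge29/30$.* Here $q/p\ge q\ge1/2$, so $h(q/p)\le h(q)$. By (1), the left side is at most

$$\tfrac23h(q)+3\tau q-\tfrac{13}5\tau\;\le\;\tfrac23\log(1+3^{9/2})-\tfrac{13}5\tau.$$

The last expression equals $\frac25\tau+\frac23\log(1+3^{-9/2})<0.634+0.007<\frac23$. □

**Corollary 15:** $N_{\rm UG}(D)\le2^{2n/3}$.

**Proof:** Put $\lambda_v=1-\omega(p_v)/p_v$, with $\lambda_v=0$ if $p_v=0$. Let $\mu_v$ be the minimum of $\lambda_u$ over the parents $u$ of $v$, with $\mu_v=1$ if there are none.

For $0\le t<1$, apply lemma 13 to $P_t=\{u:\lambda_u>t\}$. We have $Pa(v)\subseteq P_t$ exactly when $t<\mu_v$. Integrating over $t$ gives

$$\sum_v\mu_v\delta_v\le\tau\sum_v\lambda_vp_v=\tau\sum_v\big(p_v-\omega(p_v)\big).$$

Hence, by (2),

$$\log N_{\rm UG}(D)\le\sum_v\Big[(1-\mu_v)\,\delta_v+\tau\big(p_v-\omega(p_v)\big)\Big].$$

We claim that each summand is at most $2/3$. If $p_v=0$, it is zero. If $v$ has no parents, then $p_v=1$ by (ii), and the summand is $2\tau/5<2/3$. Otherwise choose a parent $u$ with $\lambda_u=\mu_v$. By (3),

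$$(1-\mu_v)\,\delta_v\le\omega(p_u)\,h(p_v/p_u),$$

and lemma 14 applies with $p=p_u$ and $q=p_v$. □

Corollaries 6, 9, 11 and 15 together prove the theorem.

## 4 Remarks

**Remark 4.1** The graphs $Q(k)$, padded with isolated vertices, have more than $1.4532^n$ minimal separators for large $n$. Fomin, Kratsch, Todinca and Villanger [3] obtained $\Omega(3^{n/3})$ from parallel paths. Gaspers and Mackenzie [5] raised the base to $1.4457$. A preprint version of their paper states $1.4521$, which is also exceeded here.

The general scheme of $Q(k)$ is theirs: some of the parallel paths are given up in return for a choice of which ones to give up, and copies are glued at $a$ and $b$. The new ingredient is the use of $PG(3,2)$, whose many closed sets make this exchange profitable for paths with only two vertices.

**Remark 4.2** Lemma 4 extends lemma 3 of [11]. Lemma 5 adapts the classical fact that a chordal graph has fewer minimal separators than vertices [8].

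The golden ratio was first obtained by Fomin and Villanger [4] as an upper bound on the growth rate of the number of minimal separators; see also [5]. As in those papers, lemma 10 works with the smaller side of a separation. It does not require that side to be connected, which is necessary for treating all triplets. The random order is the device commonly used to prove Bollobás's set-pair inequality [1].

**Remark 4.3** Representation by several UG's goes back to Paz and to Geiger. See Shachter [10], who also observes that a DAG gives rise to several moral graphs. Lemma 12 identifies exactly which of them are needed. The proof of lemma 8 uses the transitivity argument of Ur and Paz [11, lemma 7], here applied to an arbitrary DAG.

**Remark 4.4** Both lower bounds hold for restricted graphs. The UG $Q(k)$ is bipartite, and corollary 6 uses only triplets $(a,S,b)$ for one fixed pair $a,b$. In $R(k)$ every vertex has at most two parents, and every directed path has at most two arcs.

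**Remark 4.5** The exact exponents are not determined here. For $N_{\rm UG}$ the exponent lies between $3/5$ and $2/3$, and we know of no construction exceeding $3/5$. For $N_{\rm DAG}$, lemma 5 shows that any upper bound with base below $\varphi$ would give the same base for the number of minimal separators.
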